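# How Many Tuples Survive a Preference Revision?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revising one strict partial order by another may create cycles, even if the two never order a pair of tuples oppositely. Chomicki showed that this cannot happen when one of them is an interval order. We measure how much of that guarantee remains for other orders, using the largest subset of an $n$-tuple instance on which the revised relation is acyclic. Suppose one order is a disjoint union of interval orders and the instance has no conflicts. We show that the worst-case size is then $n^{2/3}$, up to polylogarithmic factors. The same holds for Pareto composition with conflicts allowed, if one order is a disjoint union of weak orders. For fixed equality and rational-order formulas of arity $k$ that have no conflict anywhere in the domain, the size is $\Omega(n/\log^k n)$, and the power of the logarithm must grow linearly with $k$. For two arbitrary conflict-free orders, we leave the exponent between $1/2$ and $2/3$.

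## 1 Introduction

A *preference query* returns the tuples of a database relation to which no other tuple is preferred [Cho03]. In the framework of [Cho07], a user changes such a query by composing its preference relation with a new one and taking the transitive closure. The outcome should again be a strict partial order. This is guaranteed if the two relations have no conflict and one of them is an *interval order*.

Many simple preferences are not interval orders, because they compare tuples only within groups.

**Example 1.** Consider the schema *Car(Make, Year, Dealer, Discount)*. A buyer who prefers the newer of two cars of the same make decides that she also prefers the larger of two discounts at the same dealer:
$$
\begin{aligned}
(i,t,j,u)\succ(i',t',j',u')&\equiv i=i'\wedge t>t',\\
(i,t,j,u)\succ_0(i',t',j',u')&\equiv j=j'\wedge u>u'.
\end{aligned}
$$

| | Make | Year | Dealer | Discount |
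|---|---|---|---|---|
| $x_1$ | VW | 2002 | Ames | 1 |
| $x_2$ | VW | 1997 | Baker | 4 |
| $x_3$ | Kia | 2002 | Baker | 2 |
| $x_4$ | Kia | 1997 | Ames | 3 |

The two preferences do not conflict on any pair of these cars. Nevertheless $x_1\succ x_2\succ_0x_3\succ x_4\succ_0x_1$, so the revised query returns nothing. On any three of the cars there is no cycle.

Section 6 of [Cho07] observes that a revision may succeed after *restriction* to an instance, although it fails on the whole domain. We ask how small that instance may have to be: given $n$ tuples, how many can be kept?

Dilworth's theorem guarantees $\sqrt n$ tuples. Lexicographic powers of Example 1 give an upper bound of $n^{\log_43}\approx n^{0.79}$ for general orders. We know of no better earlier bounds for conflict-free revision. We address three questions.

*How bad can an instance be?* For the two preferences of Example 1, we construct conflict-free instances in which only $O((n\log n)^{2/3})$ tuples can be kept (Theorem 1).

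*What can be guaranteed?* Let one preference be a disjoint union of interval orders and the other any strict partial order. Then every conflict-free instance keeps $\Omega(n^{2/3}/\log^{1/3}n)$ tuples. If the groups are weak orders and Pareto composition is used, conflicts may be allowed (Theorem 2). So the exponent $2/3$ is exact in both settings.

*Does it help to exclude conflicts on the whole domain?* For fixed equality and rational-order formulas it does. The interval order assumption can then be dropped at the cost of a polylogarithmic factor (Theorem 3), and such a factor is necessary (Theorem 4).

Section 2 contains the definitions, and Sections 3–5 treat the three questions in turn. Section 6 reviews related work, and Section 7 collects the bounds.

## 2 Basic notions

Logarithms are binary, and $[m]=\{1,\dots,m\}$. An instance is a finite set of tuples. Each attribute ranges over the rationals or over a countably infinite set of uninterpreted constants.

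### 2.1 Preference relations

A binary relation $\succ$ on tuples is

- a *strict partial order* (SPO) if it is irreflexive and transitive;
- an *interval order* (IO) if it is an SPO in which $x\succ y$ and $z\succ w$ imply $x\succ w$ or $z\succ y$;
- a *weak order* (WO) if it is an SPO whose complement is transitive.

Every WO is an IO. An *ERO formula* is a Boolean combination of equalities over the uninterpreted domain and order comparisons over the rationals, with constants allowed.

**Definition 1.** An SPO is a *grouped IO* (resp. *grouped WO*) if the tuples can be partitioned into *groups* so that tuples of different groups are incomparable and each group is an IO (resp. WO).

Both relations in Example 1 are grouped WOs. So is every skyline preference with one MAX or MIN attribute and any number of DIFF attributes [BKS01].

Throughout, the original relation $\succ$ and the revising relation $\succ_0$ are SPOs. Their *union*, *prioritized composition* and *Pareto composition* are
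$$
\begin{aligned}
x\,(\succ_0\cup\succ)\,y&\equiv x\succ_0y\vee x\succ y,\\
x\,(\succ_0\rhd\succ)\,y&\equiv x\succ_0y\vee(x\succ y\wedge y\not\succ_0x),\\
x\,(\succ_0\otimes\succ)\,y&\equiv(x\succ_0y\wedge y\not\succ x)\vee(x\succ y\wedge y\not\succ_0x).
\end{aligned}
$$
Each of these relations contains the next.

A *$0$-conflict* is a pair with $x\succ_0y$ and $y\succ x$. The relations are *$0$-compatible on $r$* if no pair of tuples of $r$ is a $0$-conflict. In that case the three compositions coincide on $r$. The relations are *$0$-compatible everywhere* if the whole domain contains no $0$-conflict.

**Proposition 1** ([Cho07, Theorems 1 and 3]). *Let $\succ$ and $\succ_0$ be SPOs on a set.*

1. *If they have no $0$-conflict and one is an IO, then their union is acyclic.*
2. *If $\succ_0$ is a WO, then $\succ_0\rhd\succ$ is an SPO.*

### 2.2 Consistent instances

**Definition 2.** Let $\theta\in\{\cup,\rhd,\otimes\}$. An instance $s$ is *consistent* for $\theta$ if the restriction of $\succ_0\theta\succ$ to $s$ is acyclic. We write $a_\theta(r)$ for the largest size of a consistent subset of $r$. The subscript is omitted when the relations are $0$-compatible on $r$.

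Thus $s$ is consistent exactly when restricting to $s$ and then closing transitively yields an SPO. Equivalently, the composed preference leaves some tuple undominated in every nonempty subset of $s$.

**Proposition 2.** *For $\theta\in\{\rhd,\otimes\}$ and every $n$-tuple instance $r$, we have $a_\theta(r)\ge\sqrt n$.*

*Proof.* By Dilworth's theorem [Dil50], $r$ contains a chain or an antichain of $\succ_0$ with at least $\sqrt n$ tuples. The relation $\succ_0\rhd\succ$ equals $\succ_0$ on a chain and $\succ$ on an antichain. It also contains $\succ_0\otimes\succ$. ∎

For prioritized composition with conflicts, this bound is tight up to a constant. That follows from [MSW11] (see Section 6), and it can be seen directly for a grouped WO.

**Example 2.** On $r=[m]\times[m]$, let $(i,t)\succ_0(i',t')\equiv i=i'\wedge t>t'$ and $(i,t)\succ(i',t')\equiv t<t'$. Let $s$ be consistent for $\rhd$, and let $l_i,h_i$ be the least and greatest years of make $i$ in $s$. If the open intervals $(l_i,h_i)$ and $(l_j,h_j)$ of two makes met, then $(i,h_i),(i,l_i),(j,h_j),(j,l_j)$ would form a cycle. Hence $\sum_i(h_i-l_i)\le m-1$, and $|s|\le2m-1$.

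## 3 Instances with small consistent subsets

In this section, $\succ$ and $\succ_0$ are the relations of Example 1.

Let $m\ge2$ and $1\le\ell\le m$. Take $m$ makes and $m$ dealers, and call these $2m$ distinct objects *groups*. Given an *offset* $d_{ij}\in[\ell]$ for every make $i$ and dealer $j$, put
$$
r_d=\{(i,\,t,\,j,\,t+d_{ij}) : i\text{ a make},\ j\text{ a dealer},\ t\in[\ell]\}.
$$
This instance has $m^2\ell$ tuples. Two tuples compared by both relations have the same make and dealer, hence the same offset, and are ordered the same way. So the relations are $0$-compatible on $r_d$.

A *window* is a nonempty set $V$ of groups, together with a nonempty integer interval $I_g\subseteq[2\ell]$ for each $g\in V$, such that $\sum_{g\in V}|I_g|\le3m$. A make $i\in V$ and a dealer $j\in V$ form an *active pair* if $t+d_{ij}\in I_j$ for some $t\in I_i$.

**Lemma 1.** *Let $D=5m/\ell+3\log m+5$. The offsets can be chosen so that every window $V$ has at most $D|V|$ active pairs.*

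*Proof.* Choose the offsets independently and uniformly. Fix a window with $v$ groups, and let $X$ count its active pairs. The pair $(i,j)$ is active with probability at most $(|I_i|+|I_j|)/\ell$, independently of the other pairs. Each interval occurs in at most $v$ pairs, so $\mathbb EX\le3mv/\ell$. By independence,
$$
\mathbb E\,2^X\le e^{\mathbb EX}\le2^{5mv/\ell}.
$$
Markov's inequality gives $\Pr[X>Dv]\le(32m^3)^{-v}$.

There are at most $(2m\cdot4\ell^2)^v\le(8m^3)^v$ windows with $v$ groups. The probability that some window violates the bound is therefore at most $\sum_{v\ge1}4^{-v}<1$. ∎

**Lemma 2.** *For the offsets of Lemma 1, $a(r_d)\le9m\ell D$.*

*Proof.* Let $s\subseteq r_d$ be consistent. List its tuples so that each comes after all the tuples to which it is preferred. Along the list, the years within any make and the discounts within any dealer are nondecreasing.

Give every group a counter, initially $1$, and scan the list. On reading $(i,t,j,u)$, raise the counter of $i$ to $t$ and the counter of $j$ to $u$, one unit increment at a time. No counter ever has to decrease. There are at most $m(\ell-1)+m(2\ell-1)$ increments, so the vector of counters passes through at most $3m\ell$ states. Assign each tuple to the state reached when it has been processed.

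Cut the sequence of states into at most $3\ell$ *phases*, each consisting of at most $m$ consecutive states. Fix a phase, and let $I_g$ be the interval of values taken in it by the counter of $g$. Then
$$
\sum_g|I_g|\le2m+(m-1)\le3m.
$$
A tuple $(i,t,j,t+d_{ij})$ assigned to this phase satisfies $t\in I_i$ and $t+d_{ij}\in I_j$. So only active pairs contribute tuples, and the pair $(i,j)$ contributes at most $\min(|I_i|,|I_j|)$.

For $q\ge1$ let $V_q=\{g:|I_g|\ge q\}$. Each nonempty $V_q$ is a window with the same intervals. An active pair $(i,j)$ lies in exactly $\min(|I_i|,|I_j|)$ of these windows. By Lemma 1, the number of tuples assigned to the phase is at most
$$
\sum_{q\ge1}D|V_q|=D\sum_g|I_g|\le3mD.
$$
Summing over the phases proves the lemma. ∎

**Theorem 1.** *For every $n\ge2$ there is an $n$-tuple instance $r$ on which the two grouped WOs of Example 1 are $0$-compatible and*
$$
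a(r)=O\big((n\log n)^{2/3}\big).
$$

*Proof.* Let $m=\lceil(n\log n)^{1/3}\rceil$ and $\ell=\lceil n/m^2\rceil\le m$. Take any $n$ tuples of $r_d$. Lemma 2 gives
$$
a(r)=O(m^2+m\ell\log m)=O\big(m^2+(n/m)\log m\big)=O\big((n\log n)^{2/3}\big).\qquad∎
$$

Since the instance has no conflicts, the bound applies to all three composition operators.

## 4 Revising grouped orders

We now show that the exponent in Theorem 1 cannot be lowered, even if one of the two grouped relations is replaced by an arbitrary SPO.

### 4.1 Strict partial orders

Fix an instance $r$ with $n\ge2$ tuples, and assume one of the following:

- **(A)** $\succ_0$ is a grouped IO, and the relations are $0$-compatible on $r$;
- **(B)** $\succ_0$ is a grouped WO, and $\theta=\otimes$.

In both cases the composed relation on $r$ is $\succ_0\otimes\succ$. We denote it by $\to$ and call its pairs *edges*. By groups we now mean the groups of $\succ_0$. Put $A=a_\otimes(r)$ and $L=\lceil\log n\rceil$. We use three facts.

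- **(F1)** A subset of $r$ inside one group is consistent. This follows from Proposition 1, using in case (B) that $\to$ is contained in $\succ_0\rhd\succ$.
- **(F2)** If $x\to y$ and $x,y$ lie in different groups, then $x\succ y$.
- **(F3)** If $x\succ y$, then $y\not\to x$.

The last two are immediate from the definitions.

For an integer $q\ge1$, define $r_0=r$ and
$$
r_{j+1}=\big\{y\in r:\ \{z\in r_j:y\succ z\}\text{ meets at least }q\text{ groups}\big\}.
$$
By transitivity, every $r_j$ is upward closed in $r$ under $\succ$. It follows that $r_{j+1}\subseteq r_j$. A tuple of $r_j$ is the top of a chain of $j+1$ tuples, so $r_n=\emptyset$.

The *level* $\lambda(y)$ is the largest $j$ with $y\in r_j$. Let $h$ be the largest level. The definition gives two properties.

- **(L1)** If $y\succ z$, then $\lambda(y)\ge\lambda(z)$.
- **(L2)** For each $y$, the tuples $z$ with $y\succ z$ and $\lambda(z)=\lambda(y)$ meet fewer than $q$ groups.

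We construct one consistent set that is large when $h$ is small, and another that is large when $h$ is large.

**Lemma 3.** *Let $H=\max(h+1,2q)$. Then $A\ge n/(2H)$.*

*Proof.* Give the groups independent uniform labels from $\{0,\dots,H-1\}$. Keep a tuple $y$ if

1. its group has label $\lambda(y)$, and
2. no other group containing a tuple $z$ with $y\succ z$ and $\lambda(z)=\lambda(y)$ has that label.

By (L2), $y$ is kept with probability at least $\frac1H(1-\frac qH)\ge\frac1{2H}$. So some labeling keeps at least $n/(2H)$ tuples.

All kept tuples of one group have the same level. Consider an edge $y\to z$ between kept tuples of different groups. By (F2) and (L1), $\lambda(y)\ge\lambda(z)$. Equality would violate condition 2 for $y$, because the group of $z$ has label $\lambda(z)$. Thus such an edge strictly lowers the level. A cycle of kept tuples would have to stay inside one group, contrary to (F1). ∎

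**Lemma 4.** *$A\ge\lfloor h/L\rfloor\cdot q/2$.*

*Proof.* For $y\succ y'$ write
$$
J(y,y')=\{z\in r:\ y\succ z\ \text{ and }\ (z\succ y'\text{ or }z=y')\}.
$$
We claim that if $y\in r_j$ and $j\ge L$, then there is $y'\in r_{j-L}$ with $y\succ y'$ such that $J(y,y')$ meets at least $q/2$ groups.

Label a complete $q$-ary tree of depth $L$ with tuples as follows. The root gets $y$. If a node at depth $i<L$ has label $z\in r_{j-i}$, its children get tuples of $r_{j-i-1}$ that lie below $z$ in $q$ different groups.

Some tuple $y'$ labels at least $q^L/n$ leaves. On the paths to these leaves, every label after the root belongs to $J(y,y')$. Siblings lie in different groups, so a leaf is determined by the sequence of groups on its path. If $J(y,y')$ meets $g$ groups, we obtain
$$
g^L\ge q^L/n\ge(q/2)^L,
$$
which proves the claim.

Let $b=\lfloor h/L\rfloor$. Starting from $y_0\in r_h$, apply the claim $b$ times to get $y_0\succ y_1\succ\dots\succ y_b$. Let $s_i$ contain one tuple of $J(y_{i-1},y_i)$ from each group that this set meets.

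For $i<i'$, every tuple of $s_i$ is $\succ$-preferred to every tuple of $s_{i'}$. So the sets are disjoint, and by (F3) a cycle in their union must lie inside one $s_i$. By (F2) it would be a cycle of $\succ$, which is impossible. Hence the union is consistent, and it has at least $bq/2$ tuples. ∎

**Theorem 2.** *Let $\succ$ and $\succ_0$ be SPOs, and let $r$ have $n\ge2$ tuples. Suppose that either*

1. *one of the relations is a grouped IO, they are $0$-compatible on $r$, and $\theta\in\{\cup,\rhd,\otimes\}$; or*
2. *one of the relations is a grouped WO and $\theta=\otimes$.*

*Then*
$$
a_\theta(r)\ge\frac{n^{2/3}}{5\lceil\log n\rceil^{1/3}}.
$$

*Proof.* Pareto composition and $0$-compatibility are symmetric, so we may assume (A) or (B). Take $q=\lceil\sqrt{AL}\rceil\le2\sqrt{AL}$. By Lemma 4,
$$
h+1\le L(\lfloor h/L\rfloor+1)\le2AL/q+L\le2q+L.
$$
Proposition 2 gives $L\le2\sqrt n\le2A$, and so $L\le\sqrt{2AL}$. Lemma 3 now yields
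$$
n\le2A(2q+L)\le2(4+\sqrt2)A^{3/2}L^{1/2}\le11A^{3/2}L^{1/2}.
$$
The theorem follows because $11^{2/3}<5$. ∎

Example 2 shows that $\otimes$ cannot be replaced by $\rhd$ in the second case. Thus, when a grouped WO revises an SPO, resolving conflicts symmetrically preserves polynomially more tuples in the worst case than resolving them by priority.

### 4.2 Grouped weak orders

On conflict-free instances, the logarithm disappears if $\succ$ is the intersection of two total orders. Every finite grouped WO has this form. For the first total order, list the groups one after another and break the ties in each. For the second, reverse both the order of the groups and the tie-breaking.

**Proposition 3.** *Let $\succ_0$ be a grouped IO that is $0$-compatible with $\succ$ on an $n$-tuple instance $r$. If $\succ$ is, on $r$, the intersection of two total orders $>_1$ and $>_2$, then $a(r)\ge n^{2/3}$.*

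*Proof.* Let $A=a(r)$, and consider a group of $\succ_0$ containing $g\ge1$ tuples of $r$. By (F1), $g\le A$, and these tuples have a total order $>$ that contains both $\succ$ and $\succ_0$. If $x>y$, then $y\not\succ x$, so $x>_1y$ or $x>_2y$.

The Erdős–Szekeres theorem [ES35] gives subsets of sizes $g_1,g_2$ with $g_1g_2\ge g$, such that $>$ agrees with $>_1$ on the first and is opposite to $>_1$ on the second. On the second it therefore agrees with $>_2$. Moreover,
$$
g_1+g_2\ge2\sqrt g\ge2g/\sqrt A.
$$
For $e=1,2$, take the union of the $e$-th subsets over all groups. Every edge in this union belongs to $>_e$, so the union is consistent. Summing over the groups gives $2A\ge2n/\sqrt A$. ∎

## 5 Compatible preference formulas

The formulas of Example 1 do have conflicts on tuples outside $r_d$. We show next that for fixed ERO formulas, an example like Theorem 1 requires such conflicts.

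### 5.1 Arbitrary ERO formulas

**Theorem 3.** *Let $\succ$ and $\succ_0$ be SPOs over a schema of arity $k$, defined by ERO formulas and $0$-compatible everywhere. Every instance $r$ with $n\ge2$ tuples can be partitioned into $O(\log^kn)$ consistent subsets. In particular, $a(r)=\Omega(n/\log^kn)$. The implied constants depend only on $k$ and the formulas.*

*Proof.* Identify the uninterpreted domain with $\mathbb Q$ by a bijection, so that all attributes are rational. Append the $c$ constants of the formulas to every tuple as extra components. The truth of $x\succ y$ and of $x\succ_0y$ now depends only on comparisons between components of $x$ and $y$.

Let $V$ be the set of values in the extended tuples of $r$. Encode each value by the binary expansion of its rank in $V$, a vector in $\{0,1\}^B$ with $B=O(\log n)$. Order $\mathbb Z^B$ lexicographically. It is a countable total order, so it has an order embedding into $\mathbb Q$ that maps each of the finitely many codes back to its value. We may therefore regard tuples over $\mathbb Z^B$ as tuples of the domain.

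*The partition.* The *shape* of $x\in r$ records, for each pair of components, how $x_i$ compares with $x_j$ and, if they differ, the first position $e_{ij}$ at which they do.

There are $O(1)$ patterns of comparisons. To count the positions, start from the constants and add the $k$ attribute values one at a time. For a new value $v$, it suffices to name an earlier value $w$ sharing the longest prefix with it, and the length of that prefix. Indeed, the length of the common prefix of $v$ and any other earlier value $w'$ is the minimum of those for $(v,w)$ and $(w,w')$. Hence there are $O(B^k)$ shapes. We prove that a nonempty set $s\subseteq r$ of tuples of one shape is consistent.

*Translation invariance.* Let $G$ be the additive subgroup of $(\mathbb Z^B)^{k+c}$ generated by the differences of tuples of $s$. Let $X$ be the coset of $G$ containing $s$. Elements of $G$ vanish on the appended constants, so every element of $X$ is an extended tuple.

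We claim that for $x,y\in X$, $g\in G$ and all $i,j$, the comparison of $x_i$ with $y_j$ is the same as that of $x_i+g_i$ with $y_j+g_j$.

If $i=j$, or the shape makes components $i$ and $j$ equal, then $g_i=g_j$ and the claim is clear. Otherwise let $e=e_{ij}$. In every tuple of $s$, components $i$ and $j$ agree before position $e$. At position $e$, one has digit $0$ and the other digit $1$, in the way fixed by the shape. Consequently $g_i$ and $g_j$ agree before position $e$, and both vanish at $e$. The two digits at $e$ are thus the same throughout $X$. So the first nonzero digit of $x_i-y_j$ occurs at a position at most $e$, while $g_i-g_j$ vanishes at all such positions. This proves the claim.

The claim includes the case $x=y$. Hence both preference relations are invariant on $X$ under translation by $G$.

*Absence of cycles.* By invariance, the sets
$$
S=\{g\in G:x+g\succ x\},\qquad S_0=\{g\in G:x+g\succ_0x\}
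$$
do not depend on $x\in X$. Each is closed under addition, by transitivity, and neither contains $0$.

Suppose $\succ_0\cup\succ$ has a cycle in $s$. The differences along its edges lie in $S\cup S_0$ and sum to zero, so both kinds occur. Adding each kind separately gives $g\in S$ with $-g\in S_0$. Then $x+g\succ x$ and $x\succ_0x+g$. This is a $0$-conflict, contrary to the assumption. ∎

The tuple $x+g$ need not belong to $r$. This is why the proof needs compatibility everywhere.

### 5.2 Necessity of the logarithms

Call a rational tuple $(\alpha,\beta,\gamma,\delta)$ *proper* if $\alpha<\beta<\gamma<\delta$. Its *span* is $[\alpha,\delta]$, its *middle* is $(\beta,\gamma)$, and its *sides* are $(\alpha,\beta)$ and $(\gamma,\delta)$. For proper tuples define

- $x\succ y$ if the span of $y$ lies in the middle of $x$;
- $x\succ_0y$ if the span of $x$ lies in a side of $y$.

Other tuples are incomparable to everything. Both relations are SPOs defined by ERO formulas. They are $0$-compatible everywhere, because the middle of a tuple is disjoint from its sides.

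**Lemma 5.** *For these relations and every $M\ge2$, there is an instance $r$ with $M^{M+1}$ tuples and $a(r)\le2M^M$.*

*Proof.* Take a complete $M$-ary tree of height $M$. Assign to each node $v$ a nondegenerate closed rational interval $K_v$, so that the intervals of its children are pairwise disjoint and lie in the interior of $K_v$.

For each node $v$ of height $h\ge1$ and each child $w$, store at $v$ a block $B_w$ of $M^{h-1}$ distinct proper tuples. Each has span $K_v$, contains $K_w$ in its middle, and contains the intervals of the other children in its sides. Each of the heights $1,\dots,M$ holds $M^M$ tuples in total.

Let $s$ be consistent. Call a child $w$ of $v$ *full* if $s$ contains both a tuple $x\in B_w$ and a tuple $z$ stored in the subtree rooted at $w$. Two full children, with witnesses $x,z$ and $x',z'$, would give the cycle
$$
x\succ z\succ_0x'\succ z'\succ_0x.
$$
So every node has at most one full child.

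Let $F_h$ be the largest number of tuples of $s$ stored in a subtree of height $h$. Then $F_0=0$ and
$$
F_h\le M\max(M^{h-1},F_{h-1})+M^{h-1}.
$$
By induction $F_h\le M^h+hM^{h-1}$, and so $|s|=F_M\le2M^M$. ∎

The *$j$-th lexicographic power* of a preference relation compares two sequences of $j$ tuples by applying the relation at the first index where they differ. Taking powers preserves SPOs, ERO definability and $0$-compatibility. For the powers of two relations that are $0$-compatible on $r$,
$$
a(r^j)\le a(r)^j.\tag{1}
$$
To see this, take a consistent subset of $r^j$. Its first components form a consistent subset of $r$. The sequences with a given first component form a consistent subset of a copy of $r^{j-1}$. Now use induction.

**Theorem 4.** *For every fixed $j\ge1$ there are two SPOs of arity $4j$, defined by ERO formulas and $0$-compatible everywhere, such that for infinitely many $n$ some $n$-tuple instance $r$ satisfies*
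$$
a(r)=O\!\left(n\Big(\frac{\log\log n}{\log n}\Big)^{j}\right).
$$

*Proof.* Take the $j$-th powers of the relations and of the instance in Lemma 5. The resulting instance has $n=M^{(M+1)j}$ tuples, so $M=\Theta(\log n/\log\log n)$. By (1), its consistent subsets have at most $n(2/M)^j$ tuples. ∎

## 6 Related work

### 6.1 Preference change

The revision operators, conflicts and restrictions used here come from [Cho07], which builds on [CS05]. That paper also gives the four-element cycle underlying Example 1. It does not consider how large a successful restriction can be. [MC11] contracts a preference relation by removing pairs from it, whereas we remove tuples and leave the preferences unchanged. [Fis21] characterizes when two transitive relations, or two cones, have a common consistent completion. The last step in the proof of Theorem 3 is the familiar argument of adding vectors in cones.

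### 6.2 Extremal problems for orders

[MSW11] shows that the majority tournament of three total orders has an acyclic set of size $\sqrt n$, and that this is tight up to a constant. Such a tournament is $({>_1}\cap{>_2})\rhd{>_3}$, so the order of magnitude for prioritized composition is due to that work. It does not settle the conflict-free or the Pareto case.

[KT18] constructs two partial orders whose comparability graphs have a union with no clique or independent set larger than $n^{1/3+o(1)}$. That problem ignores the directions of edges. The construction uses a union bound over choices made by the rows and columns of a random array, and Lemma 1 is an argument of the same kind. The alternative behind Lemmas 3 and 4, between a sparse subset and completely ordered large blocks, is in the spirit of the bipartite Dilworth theorem of [Fox06]. Our levels count groups of a second order rather than elements.

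### 6.3 Graphs defined by constraints

Polylogarithmic bounds obtained by dyadic decomposition are known for graphs defined by linear inequalities [BCSTT21, Tom21], and our shapes follow that idea. The coloring bound of [Tom21] depends polynomially on the clique number. It therefore does not directly give Theorem 3, where chains may be arbitrarily long. The nested intervals in Lemma 5 are reminiscent of Burling's construction [Bur65].

## 7 Conclusions and future work

We have bounded how much of an instance can be kept when a revision does not meet the interval order condition of [Cho07]. Table 1 lists the guarantees and the worst instances found.

| Relations | $0$-compatible | Operator | Guarantee | Example |
|---|---|---|---|---|
| IO and SPO [Cho07] | on $r$ | any | $n$ | $n$ |
| fixed ERO SPOs of arity $4j$ | everywhere | any | $\Omega(n/\log^{4j}n)$ | $O(n(\log\log n/\log n)^j)$ |
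| two grouped WOs | on $r$ | any | $n^{2/3}$ | $O((n\log n)^{2/3})$ |
| grouped IO and SPO | on $r$ | any | $\Omega(n^{2/3}/\log^{1/3}n)$ | $O((n\log n)^{2/3})$ |
| grouped WO and SPO | not required | $\otimes$ | $\Omega(n^{2/3}/\log^{1/3}n)$ | $O((n\log n)^{2/3})$ |
| two SPOs | on $r$ | any | $\sqrt n$ | $O((n\log n)^{2/3})$ |
| two SPOs (cf. [MSW11]) | not required | $\rhd$ | $\sqrt n$ | $O(\sqrt n)$ |

**Table 1.** The largest consistent subset of an $n$-tuple instance.

We have not determined the exponent for two arbitrary SPOs that are $0$-compatible on the instance. By (1), a general guarantee of $n^{2/3-o(1)}$ would imply $a(r)\ge|r|^{2/3}$ for every such instance. A single finite violation of that inequality would therefore lower the general exponent. It also remains open whether the logarithmic factors in Theorems 1 and 2 can be removed.
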